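# Identifying Hawkes Networks from Pairwise Third-Order Cumulants

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment matching estimates the branching matrix of a multivariate Hawkes process without modelling its kernels. The standard method, NPHC, fits the mean, the integrated covariance, and the $d^2$ third-order integrated cumulants that involve at most two of the $d$ nodes. Its consistency theorem assumes, without proof, that these moments determine the branching matrix. We prove that this assumption holds for Lebesgue-almost every network in every dimension, even when competing matrices may have entries of either sign. Sparse networks form a null set, so we treat them separately. For every directed graph of self-exciting nodes, cyclic or not, and almost all parameters, the true matrix is the unique sparsest solution of the same equations. If the whole third-order tensor is used, it is the only Hawkes solution, and self-excitation is not needed. As a consequence, the error of NPHC is generically at most proportional to the error in the estimated cumulants, and an edge-penalized version recovers the graph exactly.

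## 1 Introduction

Hawkes processes (Hawkes, 1971) are a standard model for networks whose events trigger further events. Their causal content is the *branching matrix* $G$, where $G_{ij}$ is the expected number of events at node $i$ directly caused by one event at node $j$. Most estimators obtain $G$ by first fitting $d^2$ kernel functions.

The NPHC method of Achab et al. (2018) avoids the kernels by matching *integrated cumulants*, which depend on the kernels only through $G$. The mean and covariance leave an orthogonal matrix undetermined. Achab et al. argue, by counting coefficients and appealing to time asymmetry, that the third-order tensor $K$ removes this ambiguity. Their estimator then keeps only the entries $K^{iij}$.

That the resulting equations have a unique solution is Assumption 1 of their consistency theorem. To our knowledge, no result establishes it in general dimension, even for generic parameters. The equations are cubic and coupled through every feedback loop, and a Jacobian computation can only exclude nearby solutions.

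**Contributions.**

- **Pairwise identifiability (Theorem 1, §4).** The NPHC equations have exactly one real solution for almost every network. On every graph of self-exciting nodes, the true network is generically their unique sparsest solution.
- **Stability and graph recovery (Corollary 1, §4.3).** Global minimizers of the NPHC loss converge at the rate of the cumulant estimates. For sparse networks, an edge penalty gives the same rate and exact recovery of the graph.
- **The full tensor (Theorem 2, §4.4).** On every graph, with or without self-excitation, the first three cumulants generically identify $G$ among all Hawkes networks.

We review earlier work in §2 and fix notation in §3. The results appear in §4 with proof sketches, and §5 discusses their limits. Appendix A contains the complete proofs.

## 2 Related Work

**Cumulants of Hawkes processes** of all orders were computed by Jovanović et al. (2015) from the cluster representation of Hawkes and Oakes (1974). For $d=1$, the mean and variance determine $G$ (Hardiman and Bouchaud, 2014). In higher dimension, second-order statistics suffice if the covariance is known at every time lag (Bacry and Muzy, 2016). Integrated cumulants discard that information. In exchange, they are unchanged by random translations of the timestamps (Trouleau et al., 2021), so our identifiability results also apply to such noisy data.

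**Identification from integrated cumulants** is assumed by Achab et al. (2018). The closest result we know is that of Jung and Lee (2026), who study *local* identification from second- and third-order cumulants in a model with a latent common signal. Our model has no latent signal. Our uniqueness statements are global, and Theorem 1 uses only $d^2$ entries of the tensor.

**Our proof techniques** have three precedents. Removing a set of codimension two, so that a property of real fibres propagates across a connected space, is an idea used in rigidity theory by Gortler et al. (2010). The link between strongly connected components and permutations supported on a graph is classical (Dulmage and Mendelsohn, 1958). Such permutations are used for linear non-Gaussian cyclic models by Lacerda et al. (2008), Sharifian et al. (2025) and Madaleno et al. (2026). Finally, differentiating a hypothetical second solution, as in Theorem 2, follows the tangent-space approach to tensor identifiability (Chiantini and Ottaviani, 2012).

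## 3 Background

### 3.1 Hawkes networks and integrated cumulants

A linear Hawkes process on nodes $1,\dots,d$ has conditional intensities
$$\mu_i+\sum_j\int_{-\infty}^{u}\phi_{ij}(u-v)\,dN^j_v,$$
with $\mu_i\ge0$ and $\phi_{ij}\ge 0$. Set $G_{ij}=\int\phi_{ij}$. A stationary version exists when the spectral radius satisfies $\rho(G)<1$. Write
$$W=I-G,\qquad R=W^{-1},\qquad \lambda=R\mu,\qquad \Lambda=\operatorname{diag}(\lambda).$$
The vector $\lambda$ of mean intensities is assumed positive. The integrated cumulants of orders two and three are (Jovanović et al., 2015; Achab et al., 2018)
$$
\begin{aligned}
C&=R\Lambda R^\top,\\
K^{ijk}&=\sum_m\big(R_{im}R_{jm}C_{km}+R_{im}C_{jm}R_{km}+C_{im}R_{jm}R_{km}-2\lambda_mR_{im}R_{jm}R_{km}\big).
\end{aligned}\tag{1}
$$
These formulas are all that we use about the process. NPHC imposes no sign constraint, so we extend them to a larger class.

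**Definition 1 (networks).** A *network* is a pair $(\lambda,G)$ with $\lambda\in\mathbb R^d_{>0}$, $G\in\mathbb R^{d\times d}$ and $I-G$ invertible. Its cumulants are defined by (1). It is a *Hawkes network* if also $G\ge0$, $\rho(G)<1$ and $W\lambda\ge0$. Its *graph* has an edge $j\to i$ whenever $i\ne j$ and $G_{ij}\neq0$.

Let $\mathcal M$ be the set of all networks. For an edge set $E$, let $\mathcal M_E$ consist of the networks whose graph is contained in $E$. The diagonal of $G$, which describes self-excitation, is left free. Thus $\mathcal M_E$ is closed in $\mathcal M$ and is an open subset of $\mathbb R^{n_E}$, where $n_E=2d+|E|$.

Let $\mathcal P_E\subset\mathcal M_E$ be the open subset where $\rho(G)<1$. It is connected, because $G$ can be scaled to zero within it, and the Hawkes networks have positive measure in it. "Almost every" refers to Lebesgue measure, and has the same meaning in the coordinates $(\lambda,G)$ and $(\mu,G)$.

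### 3.2 The NPHC moment condition

Let $K^{\mathrm c}=(K^{iij})_{i,j}$. We call
$$\Phi(\lambda,G)=(\lambda,\,C,\,K^{\mathrm c})$$
the *pairwise cumulants*, since each entry concerns at most two nodes. With $\circ$ denoting the entrywise product, the NPHC residual of a candidate $R'$ is
$$
g(R';\lambda,C,K^{\mathrm c})=\Big(C-R'\Lambda R'^\top,\ \ K^{\mathrm c}-(R'\circ R')C^\top-2\big[R'\circ(C-R'\Lambda)\big]R'^\top\Big).
$$
The estimator substitutes estimated cumulants, minimizes a weighted squared norm of $g$, and returns $\widehat G=I-\widehat R^{-1}$. The assumption of Achab et al. is
$$g\big(R';\Phi(\lambda,G)\big)=0\iff R'=R.\tag{2}$$
Since $C$ is positive definite, every zero $R'$ is invertible. So (2) says exactly that no other network has the same pairwise cumulants.

## 4 Identifying Networks from Third-Order Cumulants

Call a network *regular* if the derivative of $\Phi$, as a map on all of $\mathcal M$, is injective there. Otherwise call it *singular*.

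**Theorem 1 (Pairwise identifiability).** *Fix any $d$ and any edge set $E$. Outside the zero set of a nonzero polynomial, every $(\lambda,G)\in\mathcal P_E$ is regular, has graph $E$, and is the only network with at most $|E|$ edges whose pairwise cumulants are $\Phi(\lambda,G)$.*

*In particular, taking $E$ complete, condition (2) holds for almost every Hawkes network.*

It follows that a generic network can be identified without ever recording three nodes together. The exceptional set cannot be removed.

**Example 1 (a reversible cycle).** Let $d=3$ and $\lambda=\mathbf 1$, and let $P$ be the cyclic shift with $P_{i,i+1}=1$. Take $G=\frac15I+\frac8{15}P$. With $k=15/76$,
$$R=k(9I+6P+4P^2),\qquad C=k^2(19I+114\,\mathbf 1\mathbf 1^\top),$$
and (1) gives $K^{113}-K^{112}=304k^4-60k^3=0$. Together with cyclic symmetry, this makes $\lambda$, $C$ and $K$ invariant under every relabelling of the nodes. Swapping two labels turns $G$ into $G^\top$, so the cycle and its reversal have the same first three cumulants.

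### 4.1 Singular networks

Put $t_m=\lambda_m^{-1/2}$, $V=\Lambda^{-1/2}W$ and $H=V^{-1}=R\Lambda^{1/2}$, so that $C=HH^\top$. For a vector of variables $\theta$, define the linear forms
$$s=H^\top\theta,\qquad c=HH^\top\theta.\tag{3}$$
Then (1) becomes
$$K(\theta):=\sum_{i,j,k}K^{ijk}\theta_i\theta_j\theta_k=\sum_m\big(3t_m^2s_m^2c_m-2t_ms_m^3\big).\tag{4}$$
For a cubic form $p$, let $[p]$ list the coefficients of the monomials $\theta_i^2\theta_j$, including $i=j$. Knowing $K^{\mathrm c}$ is the same as knowing $[K]$.

A tangent direction that preserves $\lambda$ and $C$ has the form $\dot H=HF^\top$ with $F$ skew-symmetric. Along it, $\dot s=Fs$ and $\dot c=0$. For arbitrary vectors $\alpha,\beta$, define a linear map on skew-symmetric matrices by
$$J(\alpha,\beta,V)\,F=\Big[\sum_m(\alpha_mc_m-\beta_ms_m)\,s_m\,(Fs)_m\Big].\tag{5}$$
Differentiating (4) shows that a network is regular if and only if $J(t\circ t,\,t,\,V)$ is injective.

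**Proposition 1 (Codimension two).** *For every $E$, the singular networks in $\mathcal M_E$ form a set of dimension at most $n_E-2$.*

*Proof sketch.* Rescaling the columns of $V$ frees $\alpha$ from $\beta$, and $J$ is linear in $(\alpha,\beta)$. A computation at $V=I$ then shows that a singular hypersurface could depend only on $V$. A triangular elimination confines its equation to one strongly connected component and forces it to divide a cofactor. Any such factor vanishes at a permutation matrix supported on the graph, where $J$ is injective for suitable $\alpha,\beta$. See Appendix A.2. ∎

### 4.2 From one network to almost all

**Lemma 1 (An identifiable open set).** *There is a neighbourhood of $x_0=(\mathbf 1,\frac34I)$ in $\mathcal M$ each of whose points is the only network in $\mathcal M$ with its pairwise cumulants.*

The proof is a direct estimate, given in Appendix A.3. Note that $x_0\in\mathcal P_E$ for every $E$.

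*Proof sketch of Theorem 1.* Fix a competing edge set $E'$ with $|E'|\le|E|$. Delete from $\mathcal P_E$ the singular networks, and those that share their pairwise cumulants with a singular network in $\mathcal M_{E'}$. By Proposition 1, what remains is connected. The covariance keeps all competitors bounded. Hence, near each remaining point, the networks that have a competitor form an analytic set, which is either null or a full neighbourhood. The same alternative must hold throughout, and Lemma 1 excludes the second. See Appendix A.4. ∎

### 4.3 Stability of moment matching

Let $\widehat\Phi$ be an estimate of $\Phi(\lambda,G)$, with error $\varepsilon=\|\widehat\Phi-\Phi(\lambda,G)\|$. The NPHC loss $\mathcal L(R')$ is the sum of the squared Frobenius norms of the two components of $g(R';\widehat\Phi)$, with weights $\kappa$ and $1-\kappa$. We allow any $\kappa$ in a fixed compact subinterval of $(0,1)$.

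**Corollary 1 (Stability and graph recovery).** *Let $(\lambda,G)\in\mathcal P_E$ satisfy the conclusions of Theorem 1. There are constants $\varepsilon_0,\tau_0,L>0$, depending on the network, such that the following hold whenever $\varepsilon\le\varepsilon_0$.*

*(a) If $E$ is complete, every global minimizer $\widehat R$ of $\mathcal L$ over $\mathbb R^{d\times d}$ is invertible and $\|\widehat G-G\|\le L\varepsilon$.*

*(b) For any $E$, let $L\varepsilon^2<\tau\le\tau_0$, and let $\widehat R$ minimize*
$$\mathcal L(R')+\tau\cdot\#\{\text{edges of }I-R'^{-1}\}$$
*over invertible $R'$. Then $\widehat G$ has graph $E$ and $\|\widehat G-G\|\le L\varepsilon$.*

The proof is in Appendix A.5. By part (a), for almost every Hawkes network, NPHC is consistent whenever its cumulant estimates are. Neither an identifiability assumption nor a compact parameter set is required.

### 4.4 The full third-order tensor

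With all entries of $K$, we can drop both the free diagonal and the bound on the competitor's number of edges.

**Theorem 2 (Every graph).** *Fix any set of positions in a $d\times d$ matrix, on or off the diagonal. For almost every Hawkes network with $G$ supported on these positions, no other Hawkes network, of any support, has the same $(\lambda,C,K)$.*

*Proof sketch.* In suitable coordinates, (4) is linear in $t$. If competitors exist on an open set, we can select one smoothly and differentiate in $t_m$. At $d$ well-chosen points, the unknown derivative of the competitor drops out. The equations that remain, together with nonnegativity, force the orthogonal matrix relating the two networks to be the identity. See Appendix A.6. ∎

## 5 Discussion

The moment condition behind NPHC holds for almost every network in every dimension, and Example 1 shows that "almost" is necessary. The proof solves the equations at a single network. Proposition 1 then carries uniqueness to almost all others, including those with strong feedback.

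**Limitations.** For a sparse network, Theorem 1 does not exclude a denser competitor, which is why Corollary 1(b) needs a penalty. It also treats the diagonal of $G$ as generic, so networks with nodes that lack self-excitation are covered only by Theorem 2. The constants in Corollary 1 are not uniform over networks. Finally, the corollary concerns global minimizers of a nonconvex loss, and gives no algorithm for finding them.

**Open directions.** (i) Does (2) hold generically on every sparse graph, against competitors of any density? Lemma 1 gives this only near $x_0$. (ii) Can the pairwise equations be solved in polynomial time for generic networks? (iii) Does the continuation argument give global identification in the presence of a latent common signal?

## A Additional Proofs

### A.1 Standard facts

We use the following facts from semialgebraic geometry (Bochnak et al., 1998; van den Dries, 1998).

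- **(S1)** A set defined by polynomial equations, inequalities and real quantifiers is semialgebraic. Such a set either has nonempty interior or lies in the zero set of a nonzero polynomial.
- **(S2)** A semialgebraic map does not increase dimension, and preserves it if its fibres are finite. A discrete semialgebraic set is finite. The real points of a complex algebraic set have dimension at most its complex dimension.
- **(S3)** Removing a relatively closed semialgebraic set of codimension at least two from a connected open subset of $\mathbb R^n$ leaves a connected, open and dense subset.
- **(S4)** A semialgebraic family of nonempty sets, indexed by an open set, has a selection that is $C^1$ on a dense open subset.

We also need a compactness property.

- **(P)** If $x\in\mathcal M$ and $\Phi(x_k)\to\Phi(x)$, then a subsequence of $(x_k)$ converges in $\mathcal M$.

Indeed, $\lambda_k\to\lambda$ and $W_k^\top\Lambda_k^{-1}W_k=C_k^{-1}\to C^{-1}$. So the $W_k$ are bounded and every limit point is invertible.

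### A.2 Proof of Proposition 1

For $d=1$ there is no nonzero skew-symmetric matrix, so assume $d\ge2$. We allow complex $\alpha,\beta$ and complex invertible $V$ in (3) and (5), with $H=V^{-1}$. Call a triple $(\alpha,\beta,V)$ *singular* if $J(\alpha,\beta,V)$ is not injective. Call $V$ *good* if some triple $(\alpha,\beta,V)$ is nonsingular. Relabelling the nodes does not affect these notions.

**Lemma 2 (Good matrices).**

*(a) The triple $(\alpha,\beta,I)$ is singular only if $\alpha_m=\beta_m$ for at least two indices $m$.*

*(b) Every permutation matrix is good.*

*(c) Suppose $H$ is block lower triangular, with consecutive index blocks $S_1,\dots,S_k$. Suppose that no diagonal block $H_{SS}$ has a zero entry, and that $H_{SS}\circ H_{SS}$ is invertible for $S=S_1,\dots,S_{k-1}$. Then $V$ is good.*

*Proof.* (a) Here $s=c=\theta$, so the coefficient of $\theta_m^2\theta_n$ in (5) is $(\alpha_m-\beta_m)F_{mn}$. If $F$ lies in the kernel and $F_{mn}=-F_{nm}\ne0$, then $\alpha_m=\beta_m$ and $\alpha_n=\beta_n$.

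(b) Take $\alpha=0$ and $\beta=\mathbf 1$. The $s_m$ are the variables $\theta_i$ in some order, and the cubic in (5) is $-\sum_{m,n}F_{mn}s_m^2s_n$. Its listed coefficients determine $F$.

(c) Take $\alpha=0$ and $\beta_m=\delta^m$. For $m<n$, the image of $F=e_me_n^\top-e_ne_m^\top$, divided by $-\delta^m$, is
$$[s_m^2s_n]-\delta^{\,n-m}[s_n^2s_m].$$
It therefore suffices to prove that the vectors $[s_m^2s_n]$, $m<n$, are linearly independent. Injectivity then follows for small $\delta\neq0$.

Let $p=\sum_{m<n}f_{mn}s_m^2s_n$ satisfy $[p]=0$. Equivalently, $\partial^2p/\partial\theta_i^2=0$ for every $i$. We have $\partial s_m/\partial\theta_i=H_{im}$, and the forms $s_n$ are linearly independent. Extracting the coefficient of $s_n$ gives
$$\sum_{m<n}f_{mn}H_{im}^2+2H_{in}\sum_{l>n}f_{nl}H_{il}=0\qquad\text{for all }i,n.\tag{6}$$
We process the blocks in order. Fix a block $S$, and suppose that $f_{mn}=0$ whenever $m$ lies in an earlier block. For $i\in S$, the entry $H_{il}$ vanishes when $l$ lies in a later block. So both sums in (6) run over indices in $S$ only.

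First take $n\in S$ in increasing order. Suppose we have shown that $f_{ml}=0$ for all $m,l\in S$ with $m<n$. Then the first sum in (6) vanishes. Since $H_{in}\ne0$, we get
$$\sum_{l\in S,\ l>n}f_{nl}H_{il}=0\qquad\text{for all }i\in S.$$
The block $H_{SS}$ is invertible, so $f_{nl}=0$ for all $l\in S$ with $l>n$.

Next take $n$ in a later block, if there is one. Now $H_{in}=0$, and (6) reads $\sum_{m\in S}H_{im}^2f_{mn}=0$ for all $i\in S$. Since $H_{SS}\circ H_{SS}$ is invertible, $f_{mn}=0$ for all $m\in S$. This completes the induction. ∎

*Proof of Proposition 1.* Let $\mathcal V$ be the space of complex matrices supported on the diagonal and on the positions of $E$. It has dimension $d+|E|$. Let $\widetilde\Sigma$ be the set of singular triples with $V\in\mathcal V$ invertible. We first show that $\widetilde\Sigma$ has codimension at least two in $\mathbb C^{2d}\times\mathcal V$.

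The set $\widetilde\Sigma$ is cut out by the maximal minors of $J$. After multiplication by a power of $\det V$, these are polynomials that are homogeneous in $(\alpha,\beta)$. By Lemma 2(a), they are not all zero.

Suppose that $\widetilde\Sigma$ has a component of codimension one. Then some irreducible polynomial $q$ divides all these minors and does not divide $\det V$. Every triple with $q=0$ and $\det V\ne0$ is singular.

*Step 1 ($q$ depends only on $V$).* As a factor of a nonzero polynomial that is homogeneous in $(\alpha,\beta)$, $q$ is itself homogeneous in $(\alpha,\beta)$. If that degree were positive, $q(\cdot,\cdot,I)$ would vanish on a subset of $\mathbb C^{2d}$ of codimension at most one. This contradicts Lemma 2(a). Hence $q=q(V)$, and
$$\text{no invertible zero of }q\text{ in }\mathcal V\text{ is good.}\tag{7}$$

*Step 2 ($q$ depends only on one component).* Order the strongly connected components of the graph topologically. Then every $V\in\mathcal V$ is block lower triangular, and $H_{SS}=\operatorname{adj}(V_{SS})/\det V_{SS}$ for each component $S$.

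Each entry of $\operatorname{adj}(V_{SS})$ is a nonzero polynomial. To see this, take $V_{SS}$ to be the identity minus a small positive multiple of the adjacency matrix of $S$. Its inverse is entrywise positive by strong connectivity. The polynomial $\det\big(\operatorname{adj}(V_{SS})\circ\operatorname{adj}(V_{SS})\big)$ is also nonzero, since it equals $1$ at $V=I$.

By (7) and Lemma 2(c), the product of $\det V$ and all these polynomials vanishes wherever $q$ does. By the Nullstellensatz and irreducibility, $q$ divides one of the factors, and it does not divide $\det V$. So $q$ depends only on $V_{SS}$ for a single component $S$.

*Step 3 ($q$ divides a cofactor).* The polynomial $q$ does not divide $\det V_{SS}$, which is a factor of $\det V$. Suppose it divides no entry of $\operatorname{adj}(V_{SS})$ either. Then $q$ has an invertible zero $V_{SS}$ whose inverse has no zero entry.

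Extend this block by the identity on the other nodes, with zeros between blocks. The result lies in $\mathcal V$ and is a zero of $q$. List the other nodes first, as singleton blocks, and $S$ last. Lemma 2(c) shows that the matrix is good, contradicting (7). So $q$ divides an entry of $\operatorname{adj}(V_{SS})$.

*Step 4 (a cycle gives a contradiction).* Up to sign, that entry is a minor of $V_{SS}$ omitting one row and one column. It is homogeneous of degree zero or one in each row and in each column, and hence so is $q$. Let $A$ and $A'$ be the sets of rows and columns in which $q$ has degree one. Then $\emptyset\ne A\subsetneq S$, and every monomial of $q$ has the form $\prod_{i\in A}V_{i\sigma(i)}$ for a bijection $\sigma:A\to A'$. Thus $q$ can be nonzero at a permutation matrix only if the permutation maps $A$ onto $A'$.

By (7) and Lemma 2(b), $q$ is nonzero at every permutation matrix in $\mathcal V$. The identity matrix gives $A=A'$. Since $S$ is strongly connected, some edge joins $A$ to $S\setminus A$, and this edge lies on a simple directed cycle. Consider the permutation matrix with ones at the edges of that cycle, and on the diagonal at all other nodes. It lies in $\mathcal V$ and does not preserve $A$, which is a contradiction.

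Hence $\dim\widetilde\Sigma\le 3d+|E|-2$.

*Step 5 (back to networks).* Let $D$ be a positive diagonal matrix. Replacing $V$ by $VD^{-1}$ replaces $s(\theta)$ by $s(D\theta)$ and $c(\theta)$ by $Dc(D\theta)$. Rescaling the variables does not affect whether $[p]=0$. So $(\alpha,\beta,V)$ is singular if and only if $(D^{-1}\alpha,\beta,VD^{-1})$ is singular.

Let $\Sigma_E$ be the set of singular networks in $\mathcal M_E$. The map
$$(\lambda,G,D)\longmapsto\big(D^{-1}(t\circ t),\ t,\ \Lambda^{-1/2}WD^{-1}\big)$$
is semialgebraic and injective, and it sends $\Sigma_E\times\mathbb R^d_{>0}$ into the real points of $\widetilde\Sigma$. By (S2), $\dim\Sigma_E+d\le3d+|E|-2$. That is, $\dim\Sigma_E\le n_E-2$. ∎

### A.3 Proof of Lemma 1

At $x_0$ we have $R=4I$, $C=16I$ and $K^{\mathrm c}=640I$. A network with the same $\lambda$ and $C$ has $R'=4O$ for a real orthogonal matrix $O$. Equating $K^{iij}$ and dividing by $128$ gives
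$$2O_{ij}^2+4O_{ii}O_{ji}-\sum_mO_{im}^2O_{jm}=5\delta_{ij}.\tag{8}$$
For $i=j$, this gives $6O_{ii}^2=5+\sum_mO_{im}^3\ge4$. So $O_{ii}^2\ge2/3$ for all $i$, and the largest absolute value $\eta$ of an off-diagonal entry is at most $1/\sqrt3$.

Suppose $\eta>0$, and choose $i\ne j$ with $|O_{ji}|=\eta$. In the sum in (8), the term $m=j$ has absolute value at most $\eta^2$, and the other terms total at most $\eta$. Therefore
$$4\sqrt{2/3}\;\eta\le3\eta^2+\eta\le(\sqrt3+1)\,\eta .$$
This is impossible, since $4\sqrt{2/3}>3>\sqrt3+1$. So $O$ is diagonal with entries $\pm1$, and $6=5+O_{ii}^3$ gives $O=I$. Thus $x_0$ is alone in its fibre.

At $x_0$ we also have $s=4\theta$, $c=16\theta$ and $t=\mathbf 1$. The cubic in (5) is $192\sum_{m,n}F_{mn}\theta_m^2\theta_n$. So $x_0$ is regular, and $\Phi$ is injective near $x_0$.

If the lemma failed, there would be $y_k\to x_0$ and $y_k'\ne y_k$ with $\Phi(y_k')=\Phi(y_k)$. By (P), a subsequence of $(y'_k)$ converges to a point in the fibre of $x_0$, hence to $x_0$. This contradicts local injectivity. ∎

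### A.4 Proof of Theorem 1

Fix $E'$ with $|E'|\le|E|$, allowing $E'=E$. Define
$$\mathcal B=\{x\in\mathcal P_E:\ \Phi(x)=\Phi(x')\text{ for some }x'\in\mathcal M_{E'}\text{ with }x'\ne x\}.$$
We show that $\mathcal B$ is null.

*Step 1 (a connected set).* Let $Z$ be the set of $x\in\mathcal P_E$ that are singular or satisfy $\Phi(x)\in\Phi(\Sigma_{E'})$. It is semialgebraic. It is closed in $\mathcal P_E$, by (P) and because $\Sigma_E$ and $\Sigma_{E'}$ are closed in $\mathcal M$.

By Proposition 1 and (S2), both $\Sigma_E$ and $\Phi(\Sigma_{E'})$ have dimension at most $n_E-2$. Here we use $n_{E'}\le n_E$. On the regular networks $\Phi$ is locally injective, so its fibres there are finite. By (S2) again, $\dim Z\le n_E-2$. By (S3), the set $\mathcal U=\mathcal P_E\setminus Z$ is open, connected and dense in $\mathcal P_E$.

*Step 2 (a local dichotomy).* We claim that each $x\in\mathcal U$ is the centre of a ball $\Omega\subset\mathcal U$ such that $\mathcal B\cap\Omega$ is either null or equal to $\Omega$.

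The set $\Phi^{-1}(\Phi(x))\cap\mathcal M_{E'}$ is compact by (P). It consists of regular points, so it is discrete and hence finite. Let $x_1,\dots,x_r$ be its points other than $x$. Choose pairwise disjoint open sets $\mathcal N_0\ni x$ and $\mathcal N_j\ni x_j$ in $\mathcal M$, on each of which $\Phi$ is a real-analytic embedding.

Take $\Omega\subset\mathcal N_0\cap\mathcal U$ small. By (P), for $y\in\Omega$, every preimage of $\Phi(y)$ in $\mathcal M_{E'}$ lies in $\mathcal N_0\cup\dots\cup\mathcal N_r$. The only preimage in $\mathcal N_0$ is $y$ itself. Hence
$$\mathcal B\cap\Omega=\bigcup_{j=1}^r\big\{y\in\Omega:\ \Phi(y)\in\Phi(\mathcal N_j\cap\mathcal M_{E'})\big\}.$$
Each $\Phi(\mathcal N_j\cap\mathcal M_{E'})$ is an embedded analytic submanifold through $\Phi(x)$. Near $\Phi(x)$, it is therefore the zero set of an analytic map. After shrinking $\Omega$, each set in the union is the zero set of an analytic map on $\Omega$. Such a set is null or is all of $\Omega$, which proves the claim.

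*Step 3 (propagation).* The points near which $\mathcal B$ is null and the points near which it is everything form two disjoint open sets that cover $\mathcal U$. Since $x_0\in\mathcal P_E$, Lemma 1 gives a nonempty open subset of $\mathcal P_E$ disjoint from $\mathcal B$. This subset meets the dense set $\mathcal U$. By connectedness, $\mathcal B$ is null near every point of $\mathcal U$. As $Z$ is null too, $\mathcal B$ is null.

Finally, take the union of $\mathcal B$ over the finitely many choices of $E'$. Add the singular networks and those in which some edge of $E$ has weight zero. The result is a null semialgebraic set, so by (S1) it lies in the zero set of a nonzero polynomial. ∎

### A.5 Proof of Corollary 1

Write $g_0(R')=g(R';\Phi(\lambda,G))$ and $\hat g(R')=g(R';\widehat\Phi)$. Use the weighted norm for which $\mathcal L=\|\hat g\|^2$. These norms are uniformly equivalent over the allowed range of $\kappa$.

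If $\varepsilon$ and $\|\hat g(R')\|$ are small enough, then $R'\widehat\Lambda R'^\top$ is close to the positive definite matrix $C$. So $R'$ lies in a fixed compact set $\mathcal K$ of invertible matrices, which we may take to contain $R$. Since $g$ is polynomial, there is a constant $L_1$ with $\|\hat g-g_0\|\le L_1\varepsilon$ on $\mathcal K$. In particular, $\mathcal L(R)\le L_1^2\varepsilon^2$.

Let $\mathcal K_E$ be the compact set of $R'\in\mathcal K$ for which $I-R'^{-1}$ has at most $|E|$ edges. By Theorem 1, $R$ is the only zero of $g_0$ in $\mathcal K_E$. A vector in the kernel of the derivative of $g_0$ at $R$ preserves $C$ and $K^{\mathrm c}$ to first order at fixed $\lambda$, so it is zero by regularity. By compactness, there is $a>0$ such that
$$\|g_0(R')\|\ge a\|R'-R\|\qquad\text{for all }R'\in\mathcal K_E.\tag{9}$$

(a) Here $\mathcal K_E=\mathcal K$. A minimizer satisfies $\|\hat g(\widehat R)\|\le L_1\varepsilon$, so it lies in $\mathcal K$. Then (9) gives $\|\widehat R-R\|\le2L_1\varepsilon/a$. Matrix inversion is Lipschitz on $\mathcal K$, which gives the bound on $\widehat G$.

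(b) Take $L\ge L_1^2$, and let $\widehat E$ be the graph of $\widehat G$. Comparison with $R$ gives
$$\mathcal L(\widehat R)+\tau|\widehat E|\le L_1^2\varepsilon^2+\tau|E|.\tag{10}$$
Since $\tau>L_1^2\varepsilon^2$, we get $|\widehat E|\le|E|$ and $\mathcal L(\widehat R)\le\tau_0(|E|+1)$. For small $\varepsilon_0$ and $\tau_0$, it follows that $\widehat R\in\mathcal K_E$. By (9), $\widehat G$ is then so close to $G$ that $\widehat E\supseteq E$. Hence $\widehat E=E$. Now (10) gives $\mathcal L(\widehat R)\le L_1^2\varepsilon^2$, and we conclude as in (a). ∎

### A.6 Proof of Theorem 2

Put $U=\Lambda^{-1/2}W\Lambda^{1/2}$ and $z=\Lambda^{-1/2}C\theta$. Then $s=Uz$ and $t_mc_m=z_m$, so (1) and (4) give
$$U^\top U=\Lambda^{1/2}C^{-1}\Lambda^{1/2},\qquad K(\theta)=\sum_nt_n\,s_n^2\,(3z_n-2s_n).$$
The change of variables from $\theta$ to $z$ depends only on $(\lambda,C)$. Thus two networks with the same $(\lambda,C,K)$ satisfy $U'^\top U'=U^\top U$ and, with $s'=U'z$,
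$$\sum_nt_n\,s_n^2(3z_n-2s_n)=\sum_nt_n\,s_n'^2(3z_n-2s_n')\qquad\text{for all }z.\tag{11}$$

Suppose that the set of Hawkes networks with the given support that have a Hawkes competitor is not null. By (S1) and (S4), it contains an open set on which a competitor $U'\ne U$ can be chosen as a $C^1$ function of the parameters. The matrix $I-U$ has the same support as $G$. So $(t,U)$ are coordinates on the parameter set, and we may vary a single $t_m$ while keeping $U$ fixed.

Under this variation $U'^\top U'$ is constant. Hence $\partial U'/\partial t_m=FU'$ for a skew-symmetric $F$. Differentiating (11) at fixed $z$ gives
$$s_m^2(3z_m-2s_m)=s_m'^2(3z_m-2s_m')+6\sum_nt_n\,s_n'\,(z_n-s_n')\,(Fs')_n.$$

Let $N=U'^{-1}$ and $O=UN$. The matrix $O$ is orthogonal. Evaluate the last identity at $z=Ne_k$, where $s'=e_k$ and $s=Oe_k$. The sum over $n$ vanishes because $F_{kk}=0$. Therefore, for all $m$ and $k$,
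$$O_{mk}^2\,(3N_{mk}-2O_{mk})=\delta_{mk}\,(3N_{mm}-2).\tag{12}$$

The competitor is a Hawkes network, so
$$N=\Lambda^{-1/2}\Big(\sum_{j\ge0}G'^j\Big)\Lambda^{1/2}\ge I$$
entrywise. For $k\ne m$, equation (12) gives $O_{mk}\in\{0,\tfrac32N_{mk}\}$, and so $O_{mk}\ge0$.

The off-diagonal entries of $U'$ are nonpositive. The diagonal entries of $U$ and $U'$ are positive, because a diagonal entry of a nonnegative matrix is at most its spectral radius. From $U=OU'$ we obtain
$$0<U_{mm}=\sum_kO_{mk}U'_{km}\le O_{mm}U'_{mm}.$$
Hence $o=O_{mm}$ lies in $(0,1]$.

For $k=m$, equation (12) reads $3N_{mm}(1-o^2)=2(1-o^3)$. If $o<1$, dividing by $1-o$ and using $N_{mm}\ge1$ gives $3(1+o)\le2(1+o+o^2)$. This says that $(1-o)(1+2o)\le0$, which is false. So $O_{mm}=1$ for every $m$. Then $O=I$ and $U'=U$, a contradiction. ∎
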